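# How many rollouts does best-of-$N$ post-training need? A minimax view of tail extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail extrapolation estimates the best-of-$N$ policy gradient from $m\ll N$ rollouts per prompt, assuming that each prompt's reward has a Gaussian upper tail and a bounded fourth moment. Existing guarantees contain a bias term, polynomial in $1/m$, that additional prompts cannot reduce. We show that this floor is unnecessary and determine what replaces it. With $P$ prompts and one rollout each, the gradient is not identified. With two rollouts each, it can be estimated with squared error $P^{-1+o(1)}\log N$, for every $N$. More precisely, let $\ell=\log P/\log\log P$. The minimax risk is $\frac{\log N}{P}\exp(\Theta(\ell/\sqrt m))$ for $2\le m\le c\ell^{2/3}$, and $\Theta(\frac{\log N}{P})$ for $m\ge C\ell^{2/3}$. These rates come from the full bias–variance frontier of a single rollout group, which we determine up to constants in the exponent. The upper bounds are attained by advantage rules. The lower bounds hold for all functions of the observed rewards and policy scores.

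## 1 Introduction

A model deployed with best-of-$N$ sampling is judged by the largest of $N$ rewards, while its training usually sees far fewer responses per prompt. Li, Qian and Mou [2026a] bridge this gap by modeling the upper tail of each prompt's reward as Gaussian. Their Tail-Extrapolated Advantage (TEA) uses $m$ rollouts, with bias $O(\sqrt{\log N}/m)$ and variance $O(\log N/m)$. Their Prefix-TEA lowers the bias to $O(\sqrt{\log N}/m^k)$ for any fixed $k$.

Averaging over prompts removes variance and leaves bias. With $P$ prompts, these bounds give squared error of order $(P^{-1}+m^{-2k})\log N$. They promise no consistency at a fixed group size, and they reach the parametric rate only when $m$ is a power of $P$. Some floor looks natural: each prompt has its own tail location and scale, the rest of its distribution is arbitrary, and a small group may contain no tail sample. This leads to our question:

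> *Is a bias floor inherent to small rollout groups, and if not, what does a small group cost?*

We answer it with upper and lower bounds that match up to constants in the exponent. The contributions are the following.

- **The bias–variance frontier.** For every $m\ge2$, allowing variance of order $K\log N/m$ makes the best worst-case bias $\sqrt{\log N}\exp(-\Theta(\sqrt m\,v\log v))$, where $v=m+\log K$ (Theorems 1 and 2).
- **The minimax rate across prompts.** One rollout per prompt cannot give consistency. Two give a nearly parametric rate. Order $(\log P/\log\log P)^{2/3}$ are necessary and sufficient for the parametric rate (Theorem 3). None of these thresholds depends on $N$.
- **Post-training without a floor.** With two rollouts per prompt, stochastic gradient ascent finds an $\varepsilon$-stationary point of the tail-based objective from $\varepsilon^{-4-o(1)}$ rollouts (Proposition 1).

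Appendix A discusses related work and the origins of our tools.

## 2 Problem setup and minimax risk

### 2.1 Reward tails and the target gradient

An *instance* consists of a prompt distribution $P_X$, policies $\pi_\theta(\cdot\mid x)$ with $\theta$ in a Euclidean space, and a reward function $R(x,y)$. A rollout $y\sim\pi_\theta(\cdot\mid x)$ yields a reward $R$ and a score $S=\nabla_\theta\log\pi_\theta(y\mid x)$.

Fix $\alpha\in(0,1/2)$, $G,\sigma_{\min}>0$ and $M_R\ge500\sigma_{\min}^4$. The last inequality serves only to admit our hard instances. Positive constants $c,C$ depend only on these four numbers and may change from line to line. We write $\phi,\Phi$ for the standard normal density and distribution function.

**Assumption 1.** For all $x,\theta$, the reward has a density. Above its $(1-2\alpha)$-quantile, this density equals that of $\mathcal N(\mu_\theta(x),\sigma_\theta^2(x))$. Also $\mathbb ER^4\le M_R$ and $\sigma_\theta(x)\ge\sigma_{\min}$.

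**Assumption 2.** For all $x,\theta$, the gradients of $\mu_\theta(x)$ and $\sigma_\theta(x)$ exist and have norm at most $G$, and $\mathbb E\|S\|^4\le G^4$. The likelihood-ratio identity $\nabla_\theta\mathbb Ef(R)=\mathbb E[f(R)S]$ holds for bounded measurable $f$.

Assumption 1 combines Assumptions 1 and 3 of Li et al. [2026a]. For $N\ge2$, let $c_N\asymp\sqrt{\log N}$ be the expected maximum of $N$ standard Gaussians. Their Lemma 1 and its proof show that the best-of-$N$ value is within $C(1-2\alpha)^N$ of the surrogate $\mu_\theta(x)+c_N\sigma_\theta(x)$. We study the same target as they do:
$$
g_\theta(x)=\nabla_\theta\bigl(\mu_\theta(x)+c_N\sigma_\theta(x)\bigr),\qquad \bar g_\theta=\mathbb E_{x\sim P_X}\,g_\theta(x).
$$

### 2.2 Estimators and risk

A *promptwise estimator* is any possibly randomized function of the $m$ pairs $(R_i,S_i)$ from one prompt. It may depend on $N,\alpha,G,\sigma_{\min},M_R$. It is an *advantage rule* if it has the form $\frac1m\sum_iA_iS_i$, with each $A_i$ a function of the rewards. We write $\operatorname{Var}\hat g=\mathbb E\|\hat g-\mathbb E\hat g\|^2$.

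For a batch, draw $P$ independent prompts and $m$ rollouts from each, all at a given $\theta$. Define
$$
\mathcal R(P,m)=\inf_{\widehat G}\ \sup\ \mathbb E\|\widehat G-\bar g_\theta\|^2 .
$$
The supremum is over instances satisfying Assumptions 1 and 2. The infimum is over all functions of the $mP$ reward–score pairs, grouped by prompt, so pooling across prompts is allowed.

### 2.3 A censored Gaussian inside the model

Our estimators use only the part of each reward above a fixed threshold.

**Lemma 1.** There are constants $r_0,\zeta_0,\sigma_{\max}$ with the following properties. Put $\sigma=\sigma_\theta(x)$, $\zeta=(\mu_\theta(x)-r_0)/\sigma$ and $X_i=(R_i-r_0)_+$. Then $X_i$ has the law of $\sigma(\zeta+Z)_+$ with $Z\sim\mathcal N(0,1)$, and
$$(\zeta,\sigma)\in\Xi:=[-\zeta_0,\zeta_0]\times[\sigma_{\min},\sigma_{\max}],\qquad\|\nabla_\theta\zeta\|\le C.$$
For every measurable $h$ of polynomial growth,
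$$
\mathbb E\Bigl[h(X_1,\dots,X_j)\sum_{i\le j}S_i\Bigr]=\nabla_\theta\,\mathbb Eh(X_1,\dots,X_j).\tag{1}
$$

The proof is in Appendix B.

**Remark 1.** Li et al. assume $\|S\|\le G$. We relax this to a moment bound, and some relaxation is needed. The proof of Lemma 1 gives, for almost every $r>r_0$,
$$\mathbb E[S\mid R=r]=\frac{z\nabla_\theta\mu+(z^2-1)\nabla_\theta\sigma}{\sigma},\qquad z=\frac{r-\mu}{\sigma}.$$
This is bounded only if both gradients vanish. A uniformly bounded score and an exactly Gaussian tail therefore force $g_\theta\equiv0$.

## 3 Finite-sample upper and lower bounds

### 3.1 The promptwise bias–variance frontier

**Theorem 1.** Let $m\ge2$, $K\ge1$ and $v=m+\log K$. There is an advantage rule $\hat g$ such that, for every instance satisfying Assumptions 1 and 2 and all $x,\theta$,
$$
\|\mathbb E\hat g-g_\theta(x)\|\le C\sqrt{\log N}\,e^{-c\sqrt m\,v\log v},
\qquad
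\operatorname{Var}\hat g\le CK\frac{\log N}{m}.
$$

**Theorem 2.** Let $m\ge2$, $K\ge1$ and $v=m+\log K$. Suppose a promptwise estimator has variance at most $K\log N/m$ on all such instances. Then, for some instance, prompt and scalar parameter $\theta$,
$$
|\mathbb E\hat g-g_\theta(x)|\ge c\sqrt{\log N}\,e^{-C\sqrt m\,v\log v}.
$$

The proofs are in Appendices C and D. At the variance order of TEA, the optimal bias in this class is $\sqrt{\log N}\exp(-\Theta(m^{3/2}\log m))$. At the other extreme, fix $m=2$. Bias $\varepsilon\sqrt{\log N}$ then costs a variance factor
$$K=\exp\Bigl(\Theta\Bigl(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Bigr)\Bigr),$$
which grows more slowly than any power of $1/\varepsilon$. No finite variance buys exact unbiasedness.

### 3.2 The minimax rate for a prompt batch

**Theorem 3.** Let $P\ge C$ and $\ell=\log P/\log\log P$. The following hold for every $N\ge2$.

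1. With one rollout, $c\log N\le\mathcal R(P,1)\le C\log N$.
2. For $2\le m\le c\ell^{2/3}$,
$$
c\,\frac{\log N}{P}\exp\Bigl(\frac{c\,\ell}{\sqrt m}\Bigr)\le\mathcal R(P,m)\le C\,\frac{\log N}{P}\exp\Bigl(\frac{C\ell}{\sqrt m}\Bigr).
$$
The upper bound holds for all $m\ge2$.
3. For $m\ge C\ell^{2/3}$, we have $c\log N/P\le\mathcal R(P,m)\le C\log N/P$.

The upper bounds are proved in Appendix C.4 and the lower bounds in Appendix D.4. Parts 2 and 3 are attained by averaging the rule of Theorem 1 over prompts. The transition between them is abrupt. At $m\approx c\ell^{2/3}$ the risk still exceeds the parametric rate by $\exp(\Theta(\ell^{2/3}))$, and a constant-factor increase in $m$ removes this loss.

The factor $\sqrt m$ has a simple source. The joint density of $j$ tail samples carries a factor $e^{-j\zeta^2/2}$, so a group gives access to $j=1,\dots,m$. The target has no such factor and corresponds to $j=0$. By duality, matching $2d$ Taylor coefficients of the target amounts to extrapolating a polynomial of degree $d$ in $j$ from $[1,m]$ to $0$. This costs $\exp(O(d/\sqrt m))$. A budget of $e^{v}$ thus buys $d\asymp\sqrt m\,v$, and each matched coefficient reduces the bias by a power of $v$.

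### 3.3 Consequence for post-training

Consider the regularized surrogate
$$
\widehat J(\theta)=\mathbb E_x\bigl[\mu_\theta(x)+c_N\sigma_\theta(x)-\beta\,\mathrm{KL}_\theta(x)\bigr],
$$
where $\beta\ge0$ and $\mathrm{KL}_\theta(x)=\mathrm{KL}(\pi_\theta(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x))$. At step $t$, draw a fresh prompt $x_t$, compute the estimator $\hat g_t$ of Theorem 1, and set
$$\theta_{t+1}=\theta_t+\gamma\bigl(\hat g_t-\beta\nabla\mathrm{KL}_{\theta_t}(x_t)\bigr).$$

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $\widehat J(\theta_0)$ is finite. As in Li et al. [2026a], suppose the first two derivatives of $\mu_\theta(x)$, $\sigma_\theta(x)$ and $\mathrm{KL}_\theta(x)$ are bounded by $G$. For small $\varepsilon$, put $\ell_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Suitable $K,\gamma$ give
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\widehat J(\theta_t)\|^2\le\varepsilon^2$$
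in each of the following regimes:

- $m=2$ and $T=\varepsilon^{-4}e^{O(\ell_\varepsilon)}$;
- $m=O(\ell_\varepsilon^{2/3})$ and $T=O(\varepsilon^{-4})$.

Here the implied constants may also depend on $N,\beta$ and $\widehat J(\theta_0)$.

The proof is in Appendix C.5. The corresponding guarantee for Prefix-TEA of order $k$ requires $m\gtrsim\varepsilon^{-1/k}$.

## 4 Discussion

Under the Gaussian-tail model, a small rollout group imposes no accuracy floor. Its cost is a subpolynomial factor in the number of prompts, and that factor disappears at group size of order $(\log P/\log\log P)^{2/3}$. Several questions remain.

- Our estimator establishes a statistical limit, and we have not tested it in training. Its weights come from a duality argument, and its constants can be very large. It also relies on the tail being exactly Gaussian. The frontier under approximate tails is open.
- The threshold $r_0$ is computed from $M_R$, which bounds the tail location. TEA does not use this information. We make no claim that our rates are attainable by rules that must work for arbitrary reward shifts.
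- The lower bounds concern rewards and scores, with $m$ rollouts from each sampled prompt. Methods that revisit prompts or exploit their content have more information. Within our model, the constant in the threshold for $m$ remains undetermined.

## Appendix A. Additional related work

**Extrapolating beyond the rollout budget.** The model and target are due to Li et al. [2026a,b]. Unbiased gradients for maxima and other order statistics are available when the target budget is at most the group size [Walder and Karkhanis, 2025; Parmas et al., 2026]. For binary rewards with unrestricted success probabilities, pass@$N$ is generically not identified beyond the group size [Singh and Singh, 2026]. Consistent estimation there is possible exactly when $N=o(\min\{m^2,m\log P\})$ [Zhang et al., 2026]. Theorem 3 shows that Gaussian tails remove the dependence of $m$ on $N$ altogether.

**Many short groups.** The prompt-specific $(\mu,\sigma)$ are incidental parameters, as in panel data. That literature has fixed-order bias corrections [Hahn and Newey, 2004], and corrections whose bias can decay faster than any power of the group size [Beyhum et al., 2026]. The integration-by-parts identities in Lemma 4 are a variant of the Tobit moment conditions of Amemiya [1973], which Honoré [2024] extends to panels.

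**Censored mixtures and duality.** The closest construction to ours is that of Tai and Aragam [2023]. They estimate moments of a censored Gaussian mixture by matching $d$ Taylor coefficients, with a known common variance and one observation per latent mean. They bound the bias by $e^{-\Omega(d\log d)}$ and the variance by $e^{O(d\log d)}$. Lemma 3 uses this matching idea with unknown, varying scales and groups of size $m$, at cost $e^{O(m+d/\sqrt m)}$. Analyzing bias–variance programs through duality and complex analysis follows Polyanskiy et al. [2017] and Polyanskiy and Wu [2019]. Lemma 2 is a weighted Bernstein–Walsh inequality, and Lemma 5 uses Carleman's method of analytic continuation [Aizenberg, 1993].

## Appendix B. Proof of Lemma 1

By Markov's inequality, the $u$-quantile $q_u$ of the reward satisfies $q_u^4\le M_R/\min\{u,1-u\}$. For $u\in\{1-2\alpha,1-\alpha\}$, Assumption 1 gives $q_u=\mu+\sigma\Phi^{-1}(u)$. These two equations bound $|\mu|$ and $\sigma$. Markov's inequality also gives $q_{1-2\alpha}\le r_0:=(M_R/2\alpha)^{1/4}$. This proves the claims about the law of $X$, the set $\Xi$ and $\nabla_\theta\zeta$.

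Let $s(X)$ be the $\theta$-score of this censored Gaussian family. For bounded $f$,
$$\mathbb E[f(X)S]=\nabla_\theta\mathbb Ef(X)=\mathbb E[f(X)s(X)],$$
so $\mathbb E[S\mid X]=s(X)$. By independence, the left side of (1) equals $\mathbb E[h\sum_is(X_i)]$. Differentiating under the Gaussian integral identifies this with the right side. $\square$

## Appendix C. Proofs of the upper bounds

A *kernel* is a measurable function $h:[0,\infty)^j\to\mathbb C$ of polynomial growth. Write $\bar h(\zeta,\sigma)=\mathbb Eh(X_1,\dots,X_j)$. Let $\|\cdot\|_{C^1}$ denote the supremum over $\Xi$ of the moduli of a function and its first partial derivatives.

We first construct kernels that are very accurate but exponentially large. We then apply them only to an exponentially small remainder.

### C.1 Matching Taylor coefficients

**Lemma 2.** Let $p$ be a polynomial of degree at most $d$ with $|p(t)|\le M(1+t)^{2k}$ on $[0,k]$. If $t\in\mathbb C$ is within distance $r$ of $[0,k]$, then
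$$|p(t)|\le Me^{2d\sqrt{r/k}}(2+2|t|)^{2k}.$$

*Proof.* Write $t=-k(1-z)^2/(4z)$ with $0<|z|\le1$. The unit circle corresponds to $[0,k]$. Let $z_1\in(0,1)$ correspond to $t=-1$, and put $\Psi(z)=k(1-z_1z)^2/(4z_1)$. Since
$$1+t=\frac{k}{4z_1}(1-z_1z)(1-z_1/z),$$
we have $|\Psi|=1+t$ on the circle. The function $z^dp(t)/\Psi(z)^{2k}$ is analytic on the closed disc, so the maximum principle gives $|p(t)|\le M|z|^{-d}|\Psi(z)|^{2k}$.

From $|1-z_1z|\le(1-z_1)+z_1|1-z|$ we get $|\Psi(z)|\le2+2|t|$. Finally, $k\cosh(\log|z|)=|t|+|t-k|\le k+2r$, so $|\log|z||\le2\sqrt{r/k}$. $\square$

**Lemma 3.** Let $k\ge2$ and $d\ge1$ be integers, let $\iota\in\{0,1\}$, and let $a\in\mathbb C$ have $\operatorname{Re}a\in\{\frac12,1,\frac32\}$. Put
$$A=\exp\bigl(C(k+d/\sqrt k)+|\operatorname{Im}a|\bigr).$$
There is a kernel $h_{a,\iota}$ in $k$ variables, jointly measurable in $a$ and its argument, such that $|h_{a,\iota}(x)|\le A(1+\|x\|^2)$ and $\bar h_{a,\iota}=\sigma^aF(\zeta)$. Here $F$ is entire, and
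$$
|F(\zeta)-\zeta^\iota|\le A\,(ek|\zeta|^2/d)^d\qquad\text{for complex }\zeta\text{ with }|\zeta|^2\le d/k.\tag{2}
$$

*Proof.* **Homogeneous kernels.** Let $\mathbb S_j$ be the part of the unit sphere of $\mathbb R^j$ with positive coordinates, equipped with surface measure. For $\omega_j\in L^\infty(\mathbb S_j)$, consider
$$
h(x)=\sum_{j=2}^k\mathbb 1\{x_1,\dots,x_j>0\}\,\|x_{1:j}\|^a\,\omega_j\bigl(x_{1:j}/\|x_{1:j}\|\bigr).
$$
Put $u(\vartheta)=\sum_i\vartheta_i$ and
$$I(s)=\int_0^\infty\rho^se^{-\rho^2/2}d\rho=2^{(s-1)/2}\,\Gamma\bigl(\tfrac{s+1}2\bigr).$$
Polar coordinates give $\bar h=\sigma^aF_\omega(\zeta)$, where
$$
F_\omega(\zeta)=\sum_{j=2}^k(2\pi)^{-j/2}\int_{\mathbb S_j}\omega_j(\vartheta)\sum_{n\ge0}\frac{I(j+n-1+a)}{n!}\,u(\vartheta)^n\,\zeta^ne^{-j\zeta^2/2}\,d\vartheta .
$$
We seek $\omega$ for which $F_\omega$ and $\zeta^\iota$ have the same Taylor coefficients of order below $2d$.

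**The dual inequality.** Let $\Lambda\ne0$ be a linear functional of these $2d$ coefficients. For $i\in\{0,1\}$, the function $p_i(t)=\Lambda(\zeta^ie^{-t\zeta^2/2})$ is a polynomial of degree below $d$. Set
$$
M=\max_{i\in\{0,1\}}\ \max_{t\in[0,k]}\frac{|p_i(t)|}{(1+t)^{2k}}>0 .
$$
Let $(i_*,t_*)$ attain the maximum, and put $M_*=M(1+t_*)^{2k}$. Choose an integer $j\in[2,k]$ with $|j-t_*|\le2$. Define
$$
\lambda_n=\Lambda(\zeta^ne^{-j\zeta^2/2}),\qquad b_n=\lambda_n\frac{I(j+n-1+a)}{n!},\qquad B(u)=\sum_{n<2d}b_nu^n .
$$
We will prove
$$
M\le A_0\,(2\pi)^{-j/2}\int_{\mathbb S_j}|B(u(\vartheta))|\,d\vartheta,\qquad A_0=e^{C(k+d/\sqrt k)+|\operatorname{Im}a|}.\tag{3}
$$

**Coefficient bounds.** Write $n=2l+i$ with $i\in\{0,1\}$, so that $\lambda_n=(-2)^lp_i^{(l)}(j)$. Put $\chi=e^{\pi|\operatorname{Im}a|/4}$.

The function $I$ increases on $[1,\infty)$, and $I(2l+1)=2^ll!$. We also have $|\Gamma(x+\mathrm iy)|\ge\Gamma(x)/\sqrt{\cosh\pi y}$ for $x\ge\frac12$ [DLMF, (5.6.7)]. These facts and Cauchy–Schwarz give
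$$
\chi^{-1}2^ll!\le|I(j+n-1+a)|\le I(j+n+1)\le(2^{j+n}j!\,n!)^{1/2}.
$$
Since $(l!)^2\le n!\le(2l+1)4^l(l!)^2$, it follows that
$$
\chi^{-1}3^{-n}\frac{|\lambda_n|}{l!}\le|b_n|\le j^j2^n\frac{|\lambda_n|}{l!}.\tag{4}
$$

Let $\|B\|_*=\sum_n3^n|b_n|$. Expand $p_{i_*}$ at $j$ and evaluate it at $t_*$. The left inequality in (4) gives
$$
M_*\le\sum_l\frac{|\lambda_{2l+i_*}|}{l!}\le\chi\|B\|_*.\tag{5}
$$

Let $r\ge144$ be an absolute constant, fixed below. By Lemma 2, both $|p_i|$ are at most $EM_*$ on the circle $|t-j|=r$, where
$$E=e^{2d\sqrt{r/k}}(6+2r)^{2k}.$$
Cauchy's estimate gives $|\lambda_n|/l!\le(2/r)^lEM_*$. The right inequality in (4) then yields, for every integer $s\ge1$,
$$
\sum_{n\ge2s}3^n|b_n|\le14\,j^jEM_*(72/r)^s.\tag{6}
$$

**Passing to a real interval.** Let $\|\cdot\|_1$ be the $L^1$ norm on $[1.1,1.4]$, so that $\|\cdot\|_1\le\|\cdot\|_*$. There is an absolute $D\ge2$ such that $\|B'\|_*\le D^s\|B'\|_1$ for every polynomial $B'$ of degree below $2s$. To see this, expand $B'$ in the Legendre polynomials of the interval. The $n$th coefficient is at most $(2n+1)\|B'\|_1/0.3$ in modulus. By the three-term recurrence, the $*$-norm of the $n$th polynomial grows at most exponentially in $n$.

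Take $r=72D^5$ and split $B$ at degree $2s$. By (5) and (6),
$$
M_*\le\chi D^s\|B\|_1+28\,\chi j^jE\,D^{-4s}M_* .
$$
Choose the least $s\ge1$ with $D^{4s}\ge56\chi j^jE$. The last term is then at most $M_*/2$, and so
$$
M_*\le2D\,(56j^jE)^{1/4}\chi^{5/4}\|B\|_1.\tag{7}
$$

**Passing to the sphere.** Parametrize $\vartheta=(1,y)/\sqrt{1+\|y\|^2}$ with $y\in(0,\infty)^{j-1}$. Then $d\vartheta=(1+\|y\|^2)^{-j/2}dy$. Restrict to $y_1\in(0,1)$ and $y_2,\dots,y_{j-1}\in(0,\frac1{20j})$, where the Jacobian is at least $3^{-j/2}$.

As $y_1$ runs from $0$ to $1$, $u$ moves from at most $1.05$ to at least $1.4$, and $|\partial u/\partial y_1|\le3$. Hence
$$\|B\|_1\le(Cj)^j\int_{\mathbb S_j}|B(u(\vartheta))|\,d\vartheta.$$
Insert this in (7). Since $1+t_*\ge j/2$, we have $j^{5j/4}\le4^k(1+t_*)^{2k}$, which the weight in $M_*$ absorbs. Also $\chi^{5/4}\le e^{|\operatorname{Im}a|}$, because $5\pi/16<1$. This proves (3).

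**Choosing the weights.** The coefficient vectors of the functions $F_\omega$ with $\max_j\|\omega_j\|_\infty\le A_0$ form a convex balanced subset of $\mathbb C^{2d}$. It is compact by weak-$*$ compactness. By (3), the supremum of $|\Lambda|$ over this set is at least $M\ge|p_\iota(0)|=|\Lambda(\zeta^\iota)|$. This holds for every $\Lambda$, so the separation theorem puts the coefficient vector of $\zeta^\iota$ in the set.

For measurability, note that the map from $\omega$ to coefficients is norm-continuous in $a$, and it is onto by (3). Near any $a'$, correct the solution at $a'$ inside a fixed $2d$-dimensional subspace on which the map is invertible. This gives solutions that are continuous in $a$ and have norm at most $2A_0$. A countable cover gives a measurable choice.

**The error.** We have $|h(x)|\le2kA_0(1+\|x\|^2)$. The identity $|\phi(x-\zeta)|=\phi(x-\operatorname{Re}\zeta)e^{(\operatorname{Im}\zeta)^2/2}$, applied to each summand of $h$, gives
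$$|F_\omega(\zeta)-\zeta^\iota|\le Ck^2A_0e^{k|\zeta|^2}\qquad(\zeta\in\mathbb C).$$
The left side vanishes to order $2d$ at the origin. Schwarz's lemma on the disc of radius $\sqrt{d/k}$ gives (2), after enlarging the constant in $A$. $\square$

### C.2 Decomposing the target

Define $f_*=\sigma\zeta$ and $f_\tau=\sigma^2/(\sigma^2+\tau^2)$ for $\tau>0$. Then
$$
\mu+c_N\sigma=r_0+f_*+\frac{2c_N}{\pi}\int_0^\infty f_\tau\,d\tau.\tag{8}
$$
Put $\kappa_*=1$ and $\kappa_\tau=\min\{\tau^{-1/2},\tau^{-3/2}\}$, so that $\int_0^\infty\kappa_\tau\,d\tau<\infty$.

**Lemma 4.** There are constants $w_0\ge2$ and $C_1$ such that the following hold for every $\tau\in\{*\}\cup(0,\infty)$. All kernels are real and jointly measurable in $\tau$.

(a) For $k\ge2$ and $w\ge\max\{k,w_0\}$, there is a kernel $H_\tau$ in $k$ variables with
$$
\sup_\Xi(\mathbb EH_\tau^4)^{1/4}\le\kappa_\tau e^{C_1w},\qquad\|\bar H_\tau-f_\tau\|_{C^1}\le C\kappa_\tau\delta,\qquad\delta=e^{-\frac14\sqrt k\,w\log w}.
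$$

(b) There are kernels $U_\tau,V_\tau$ in two variables with $f_\tau=\bar U_\tau/\bar V_\tau$, $|U_\tau|\le C\kappa_\tau$, $|V_\tau|\le C$, and $\bar V_\tau\ge c$ on $\Xi$.

*Proof.* (a) Apply Lemma 3 with $d=\lceil\sqrt k\,w\rceil$. Then $A\le e^{Cw+|\operatorname{Im}a|}$, $d\ge w$ and $k/d\le w^{-1/2}$. If $w_0$ is large, the bound (2) applies on $|\zeta|\le\zeta_0+1$ and is at most
$$e^{|\operatorname{Im}a|}(C/\sqrt w)^d\le e^{|\operatorname{Im}a|}\delta.$$
Cauchy's estimate gives
$$\|\bar h_{a,\iota}-\sigma^a\zeta^\iota\|_{C^1}\le C(1+|a|)e^{|\operatorname{Im}a|}\delta.$$

Take $H_*=\operatorname{Re}h_{1,1}$. For $\tau>0$, Mellin inversion of $\int_0^\infty\frac{x^{a-1}}{1+x^2}dx=\frac{\pi}{2\sin(\pi a/2)}$ gives
$$
f_\tau=\frac14\int_{\mathbb R}\frac{\tau^{-a}\sigma^a}{\sin(\pi a/2)}\,db,\qquad a=a_0+\mathrm ib,\quad0<a_0<2 .
$$
Use $a_0=\frac12$ for $\tau\le1$ and $a_0=\frac32$ otherwise, so that $|\tau^{-a}|=\kappa_\tau$. Define $H_\tau$ by replacing $\sigma^a$ with $h_{a,0}$ and taking the real part. We have $|\sin(\pi a/2)|\ge ce^{\pi|b|/2}$ and $\pi/2>1$, so both the size bound and the error bound are integrable in $b$. The $L^4$ norm of $1+\|X_{1:k}\|^2$ is at most $Ck\le Cw$, which completes (a).

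(b) Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,\infty)$. Let $\psi_i(x)=x^i\psi(x)$, $e_i=\mathbb E\psi_i(X)$ and $e_i'=\mathbb E\psi_i'(X)$. Gaussian integration by parts gives
$$e_{i+1}=\sigma\zeta\,e_i+\sigma^2e_i'\qquad(i=0,1).$$
With $\Delta=e_0e_1'-e_1e_0'$, elimination yields
$$
\sigma^2\Delta=e_0e_2-e_1^2,\qquad\sigma\zeta\,\Delta=e_1e_1'-e_2e_0' .
$$
Thus $\Delta$, $\sigma^2\Delta$ and $\sigma\zeta\Delta$ are means of bounded kernels in two variables. Cauchy–Schwarz is strict here, so $\Delta>0$. Compactness gives $\Delta\ge c$ on $\Xi$. Now use
$$
f_*=\frac{\sigma\zeta\Delta}{\Delta},\qquad f_\tau=\frac{\sigma^2\Delta/(1+\tau^2)}{(\sigma^2\Delta+\tau^2\Delta)/(1+\tau^2)},\qquad\frac1{1+\tau^2}\le\kappa_\tau.\qquad\square
$$

### C.3 Proof of Theorem 1

Let $W_\tau=1-\eta V_\tau$ for a small constant $\eta>0$. By Lemma 4(b),
$$\mathbb EW_\tau^4\le1-4c\eta+C\eta^2\le q^4$$
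for a constant $q\in(0,1)$. Fix a constant $\epsilon\in(0,\frac12]$ with $C_1\epsilon\le\min\{\frac12,\frac18\log\frac1q\}$.

If $v<\max\{w_0/\epsilon,\epsilon^{-2}\}$, the zero estimator satisfies the theorem. Otherwise set
$$
n=\lfloor m/4\rfloor,\qquad k=\max\{2,\lfloor\epsilon m\rfloor\},\qquad w=\epsilon v .
$$
Then $2n+k\le m$ and $w\ge\max\{k,w_0\}$. Moreover $k\ge\epsilon m/2$ and $\log w\ge\frac12\log v$, so $\delta\le e^{-c\sqrt m\,v\log v}$.

**Construction.** Fix $\tau$ and drop it from the kernels. Let $\Pi_i=\prod_{l=1}^iW(X_{2l-1},X_{2l})$, and define
$$
h_i=\eta\,\Pi_i\,U(X_{2i+1},X_{2i+2})\quad(0\le i<n),\qquad h_n=\Pi_n\,H(X_{2n+1},\dots,X_{2n+k}).
$$
Summing a geometric series gives
$$
\sum_{i=0}^n\bar h_i=f_\tau+\bar W^n(\bar H-f_\tau).\tag{9}
$$

For a kernel $h$ in $j\le m$ variables, let $\mathcal D[h]$ be the average of $h\cdot\sum_{i\in\text{block}}S_i$ over $\lfloor m/j\rfloor$ disjoint blocks of $j$ rollouts. By (1) and Hölder's inequality,
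$$
\mathbb E\mathcal D[h]=\nabla_\theta\bar h,\qquad(\operatorname{Var}\mathcal D[h])^{1/2}\le\sqrt{2j/m}\;jG\,(\mathbb Eh^4)^{1/4}.
$$
Put $\hat g_\tau=\sum_{i=0}^n\mathcal D[h_i]$, and define
$$\hat g=\hat g_*+\frac{2c_N}\pi\int_0^\infty\hat g_\tau\,d\tau.$$
This is linear in the scores, with coefficients determined by the rewards, so it is an advantage rule. Every bound below is proportional to $\kappa_\tau$, which justifies the integration in $\tau$.

**Bias.** We have $|\bar W|\le q$. The derivatives of $\bar W$ are bounded, because $W$ is a bounded kernel in two variables. Hence $\|\bar W^n\|_{C^1}\le C$ uniformly in $n$. By (9), Lemma 4(a) and the chain rule,
$$\|\mathbb E\hat g_\tau-\nabla_\theta f_\tau\|\le C\kappa_\tau\delta.$$
Integrating and using (8) proves the bias bound.

**Variance.** By independence of the factors in $h_i$ and Minkowski's inequality,
$$
(\operatorname{Var}\hat g_\tau)^{1/2}\le\frac{C\kappa_\tau}{\sqrt m}\Bigl(\sum_{i\ge0}(2i+2)^{3/2}q^i+m^{3/2}q^ne^{C_1w}\Bigr).
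$$
Our choices give $q^n\le q^{m/4-1}$ and $e^{C_1w}\le q^{-m/8}\sqrt K$, so the bracket is at most $C\sqrt K$. Minkowski's integral inequality completes the proof. $\square$

### C.4 Upper bounds in Theorem 3

The zero estimator handles $m=1$. For $m\ge2$, average $\hat g$ over the prompts. Its promptwise mean has norm at most $C\sqrt{\log N}$, so
$$
\mathcal R(P,m)\le C\log N\,\bigl(e^{-2c\sqrt m\,v\log v}+K/P\bigr).
$$
Let $C_2\ge1$ be a large constant. Take $\log K=C_2\ell/\sqrt m$ in general, and $K=1$ if $m\ge(C_2\ell)^{2/3}$. In both cases $\sqrt m\,v\ge C_2\ell$ and $v\ge\ell^{2/3}$. For large $P$, it follows that $\sqrt m\,v\log v\ge\frac13C_2\log P$. The exponential term is then at most $1/P$. $\square$

### C.5 Proof of Proposition 1

We use the standard argument for biased stochastic gradients [Ajalloeian and Stich, 2020]. The objective is bounded above and $L$-smooth, with $L=O(1)$.

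Condition on $\theta_t$. The update direction has variance $O(K)$. Its mean $u_t$ is within $b$ of $\nabla_t=\nabla\widehat J(\theta_t)$, where $b$ is the bias bound of Theorem 1. For $\gamma\le1/L$, the expected increase in $\widehat J$ is at least
$$
\gamma\langle\nabla_t,u_t\rangle-\tfrac\gamma2\|u_t\|^2-O(\gamma^2K)\ \ge\ \tfrac\gamma2\bigl(\|\nabla_t\|^2-b^2\bigr)-O(\gamma^2K).
$$
Summing gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le b^2+O\Bigl(\frac1{\gamma T}+\gamma K\Bigr).$$
We obtain $b\le\varepsilon/2$ either from $m=2$ and $\log K=O(\ell_\varepsilon)$, or from $K=1$ and $m=O(\ell_\varepsilon^{2/3})$. Take $\gamma$ to be a small multiple of $\varepsilon^2/K$ and $T$ a large multiple of $K\varepsilon^{-4}$. $\square$

## Appendix D. Proofs of the lower bounds

Imagine a prompt whose Gaussian component lies so far to the left that it is almost never observed. Its data would say almost nothing about its gradient. Assumption 1 excludes such a prompt, but we show that a signed combination of admissible prompts can imitate it.

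By rescaling rewards, assume $\sigma_{\min}=1$. The parameter $\theta$ is scalar, and all data are drawn at $\theta=0$. Let $\kappa>0$ be a small constant.

### D.1 A family of prompts

A response is a triple $(s,\xi,w)$ of independent variables, with
$$s\sim\mathcal N(0,a_\theta^2),\qquad\xi\sim\mathcal N(0,1),\qquad w\sim\mathrm{Unif}[0,1],\qquad a_\theta=1+\tfrac12\sin(2\kappa\theta).$$
Let $z_0=2+2|\Phi^{-1}(1-2\alpha)|$ and $J=[z_0-1,z_0+1]$. Prompts are indexed by $(z,\rho)\in J\times[0,\frac12]$. With $Y=z+\rho s+\xi$, the reward is
$$
R=\begin{cases}Y-z_0,&Y>0,\\-z_0-w,&Y\le0.\end{cases}
$$

Above $-z_0$, its density is Gaussian with $\mu=z-z_0\in[-1,1]$ and $\sigma_\theta^2=1+\rho^2a_\theta^2\in[1,4]$. The $(1-2\alpha)$-quantile exceeds $-z_0$. Also $|R|\le|Y-z_0|+1$, so $\mathbb ER^4\le(2+2\cdot3^{1/4})^4<500$. The score is $(a_\theta'/a_\theta)(s^2/a_\theta^2-1)$. Both assumptions therefore hold for small $\kappa$, and
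$$
g_0(z,\rho)=c_N\kappa\rho^2/\sqrt{1+\rho^2}.\tag{10}
$$

The pair $(R,S)$ is a function of $(s,Y_+)$ and the independent noise $w$. It thus suffices to treat randomized estimators that observe $(s,Y_+)$.

Let $Q$ be the law of $(s,\xi_+)$, and write $z_s=z+\rho s$. The density of $(s,Y_+)$ with respect to $Q$ is
$$
p_{z,\rho}(s,y)=e^{yz_s-z_s^2/2}\,\mathbb 1\{y>0\}+2\bigl(1-\Phi(z_s)\bigr)\mathbb 1\{y=0\}.
$$
This formula extends to complex $z$. Let $p_\varnothing=2\cdot\mathbb 1\{y=0\}$, which has $L^2(Q)$ norm $\sqrt2$. We claim that, for $z=a+\mathrm ib$,
$$
\|p_{z,\rho}-p_\varnothing\|_{L^2(Q)}^2\le4\exp\bigl(b^2+a|a|+8\rho^2a^2\bigr).\tag{11}
$$

Fix $s$ and put $\tilde a=a+\rho s$. The part $y>0$ contributes
$$e^{b^2-\tilde a^2}\int_0^\infty e^{2\tilde ay}\phi(y)\,dy\le e^{b^2+\tilde a|\tilde a|}.$$
The atom contributes $2|\Phi(z_s)|^2$, which is no larger by Cauchy–Schwarz. Next,
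$$\tilde a|\tilde a|\le a|a|+2\rho|as|+\rho^2s^2\le a|a|+8\rho^2a^2+\tfrac38s^2.$$
Since $\mathbb Ee^{3s^2/8}=2$, (11) follows. In particular, $z\mapsto p_{z,\rho}$ is pointwise entire and locally bounded in $L^2(Q)$, so it is an entire $L^2(Q)$-valued function.

### D.2 Extrapolating to a distant prompt

**Lemma 5.** Let $v\ge m\ge2$ and $L=4\sqrt v$. There is a finitely supported real signed measure $\nu$ on $J$, with total variation $\|\nu\|\le e^{C\sqrt m\,v\log v}$, that has the following property. Suppose $f$ is entire, takes values in a Hilbert space, and satisfies

- $\|f(z)\|\le e^{2m+m|z|^2}$ on $\mathbb C$;
- $\|f(z)\|\le e^{2m}$ on $\Omega=\{z:\operatorname{Re}z\le-|\operatorname{Im}z|,\ |z|\le2L\}$.

Then $\|f(-L)-\int f\,d\nu\|\le e^{-4v}$.

*Proof.* Put $r=L/(2m^{1/4})$ and
$$
E(z)=\exp\Bigl(8v\Bigl(\frac{L^2}{z^2}-\frac{z^2}{16L^2}\Bigr)\Bigr).
$$
We have $|E|=1$ on the two rays and on the outer arc of $\Omega$, and $E(-L)=e^{7.5v}$. On the inner arc $\Gamma=\Omega\cap\{|z|=r\}$, we have $|E|\le e^{32\sqrt m\,v}$.

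Cauchy's formula on $\Omega\cap\{|z|\ge r\}$ reads
$$
f(-L)=\frac1{2\pi\mathrm i}\oint\frac{E(z)}{E(-L)}\,\frac{f(z)}{z+L}\,dz .
$$
The contour has length at most $8L$ and stays at distance at least $L/2$ from $-L$. Write the integral over $\Gamma$ as $\int_\Gamma f\,d\lambda$. Then
$$
\Bigl\|f(-L)-\int_\Gamma f\,d\lambda\Bigr\|\le3e^{2m-7.5v},\qquad\|\lambda\|\le3e^{32\sqrt m\,v}.\tag{12}
$$

Let $r_1=\max\{r,z_0+1\}$ and $d=\lceil900mr_1^2\rceil$. Since $mr^2=4\sqrt m\,v$ and $r\ge2$,
$$3600\sqrt m\,v\le d\le C\sqrt m\,v,\qquad r_1\le C\sqrt v.$$
Let $\mathcal If=\sum_if(z_i)\mathcal L_i$ be the Lagrange interpolant of $f$ at $d$ equally spaced points of $J$, including the endpoints. Apply Hermite's remainder formula on the circle of radius $r_2=\sqrt{d/m}\ge30r_1$. For $z\in\Gamma$, it gives
$$
\|f(z)-\mathcal If(z)\|\le2(4r_1/r_2)^de^{2m+d}\le2e^{2m-d}.\tag{13}
$$

Define $\nu(\{z_i\})=\int_\Gamma\mathcal L_i\,d\lambda$. These weights are real by conjugation symmetry. By (12) and (13), the total error is at most
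$$3e^{2m-7.5v}+6e^{32\sqrt m\,v+2m-d}\le e^{-4v}.$$
Finally, the node spacing is $2/(d-1)$, so on $\Gamma$
$$
\sum_i|\mathcal L_i(z)|\le\bigl(r_1(d-1)\bigr)^{d-1}\sum_{i=0}^{d-1}\frac1{i!\,(d-1-i)!}\le(2er_1)^{d-1}.
$$
Multiplying by $\|\lambda\|$ gives the bound on $\|\nu\|$. $\square$

Let $Q_x$ denote the law of the $m$ observations from prompt $x$, and let $x_0=(z_0,0)$.

**Lemma 6.** There is a constant $C_0\ge1$ such that, for $m\ge2$ and $v\ge C_0m$, some finitely supported signed measure $\varpi$ on prompts has total mass zero and satisfies
$$
\|\varpi\|\le e^{C\sqrt m\,v\log v},\qquad\int g_0\,d\varpi\ge\frac{c\sqrt{\log N}}v,\qquad\Bigl\|\int\frac{dQ_x}{dQ_{x_0}}\,d\varpi(x)\Bigr\|_{L^2(Q_{x_0})}\le e^{-2v}.
$$

*Proof.* Take $L$ and $\nu$ from Lemma 5. Set $\rho=1/(4L)$ and $\varpi=\nu\otimes(\delta_\rho-\delta_0)$. The first bound is immediate. Lemma 5 with $f\equiv1$ gives $\nu(J)\ge\frac12$, so (10) gives the second.

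For the third, let $f(z)=\frac12(p_{z,\rho}^{\otimes m}-p_{z,0}^{\otimes m})\in L^2(Q^{\otimes m})$. By (11), the norms of $p_{z,\rho}$ and $p_{z,0}$ are at most $\sqrt2+2e^{|z|^2}\le e^{2+|z|^2}$ on $\mathbb C$. On $\Omega$ they are at most $\sqrt2+2e\le e^2$. Thus $f$ meets the hypotheses of Lemma 5.

At $z=-L$, both densities are within $3e^{-8v}$ of $p_\varnothing$. Telescoping the tensor products gives
$$\|f(-L)\|\le3me^{2(m-1)}e^{-8v}\le e^{-5v}.$$
Therefore
$$\Bigl\|\int p_x^{\otimes m}\,d\varpi\Bigr\|_{L^2(Q^{\otimes m})}\le2(e^{-5v}+e^{-4v})\le e^{-3v}.$$
Since $z_0>0$, we have $p_{x_0}\ge e^{-C_0}$ everywhere, for some constant $C_0\ge1$. Changing the reference measure to $Q_{x_0}$ multiplies the norm by at most $e^{C_0m/2}\le e^v$. $\square$

### D.3 Proof of Theorem 2

Apply Lemma 6 with $v'=C'(m+\log K)$, where $C'$ is a large constant. Since $\varpi$ has mass zero, we may center $\hat g$ at its mean under $x_0$. Cauchy–Schwarz then gives
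$$
\Bigl|\int\mathbb E_x\hat g\,d\varpi\Bigr|\le e^{-2v'}(\operatorname{Var}_{x_0}\hat g)^{1/2}\le e^{-2v'}\sqrt{K\log N}\le\frac12\int g_0\,d\varpi .
$$
Hence
$$\|\varpi\|\,\max_{x\in\operatorname{supp}\varpi}|\mathbb E_x\hat g-g_0(x)|\ge\frac{c\sqrt{\log N}}{2v'}.$$
The bound on $\|\varpi\|$ proves the theorem. $\square$

### D.4 Lower bounds in Theorem 3

We use the two-point bound [Tsybakov, 2009, Chapter 2]. Suppose two instances have targets at distance $D$, and the $\chi^2$ divergence between their one-prompt data laws is at most $1/(2P)$. Their $P$-fold products are then within total variation distance $\frac12$. Every estimator has squared risk at least $D^2/16$ on one of them.

**Part 3.** Mix the prompts $(z_0,0)$ and $(z_0,\frac12)$, giving the second one probability $\frac12$ or $\frac12+\frac1{4\sqrt P}$. The divergence is at most $1/(4P)$ even if the prompt's type is revealed. By (10), $D\ge c\sqrt{\log N/P}$.

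**Part 2.** Set $v=c_1\ell/\sqrt m$ for a small constant $c_1$. If $m\le(c_1\ell/C_0)^{2/3}$, then $v\ge C_0m$ and Lemma 6 applies. Since $\sqrt m\,v\log v\le c_1\log P$, a small enough $c_1$ ensures
$$t:=\frac{e^{2v}}{2\sqrt P}\le\frac1{\|\varpi\|}.$$
Let $\varpi^\pm$ be the positive and negative parts of $\varpi$, and define the prompt distributions
$$
P_X^\pm=\bigl(1-t\|\varpi\|/2\bigr)\delta_{x_0}+t\varpi^\pm .
$$
Both one-prompt data laws dominate $Q_{x_0}/2$, and they differ by $t\int Q_x\,d\varpi$. Their $\chi^2$ divergence is thus at most $2t^2e^{-4v}=1/(2P)$. Their targets differ by at least $ct\sqrt{\log N}/v$. Therefore
$$
\mathcal R(P,m)\ge c\,\frac{\log N}P\,\frac{e^{4v}}{v^2}\ge c\,\frac{\log N}P\,e^{2c_1\ell/\sqrt m}.
$$

**Part 1.** A single rollout cannot distinguish more spread within prompts from more spread between prompts. Let $x\sim\mathrm{Unif}[-1,1]$ and $a(\theta)=\frac14\sin(\kappa\theta)$. Consider two instances with exactly Gaussian rewards:
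$$
\text{(I)}\ \ \mu_\theta=x,\ \ \sigma_\theta=\tfrac32+(1-x^2)a(\theta);\qquad\quad\text{(II)}\ \ \mu_\theta=x+3x\,a(\theta),\ \ \sigma_\theta=\tfrac32 .
$$
Their targets at $\theta=0$ are $c_N\kappa/6$ and $0$.

Let $\varphi_x(r)$ be the density of $\mathcal N(x,\frac94)$. In either instance, let $b_x(r)$ be the $\theta$-derivative at $0$ of the log reward density. Gaussian densities satisfy $\partial_\sigma\varphi=\sigma\,\partial_\mu^2\varphi$, and integration by parts gives
$$
\int_{-1}^1\tfrac32(1-x^2)\,\partial_x^2\varphi_x(r)\,dx=\int_{-1}^13x\,\partial_x\varphi_x(r)\,dx .
$$
Hence $\int b_x(r)\varphi_x(r)\,dx$ is the same function of $r$ in both instances.

It remains to make the scores reveal nothing more. Choose $H(r)=C\kappa(1+r^2)$ so that $H\ge2|b_x|$ in both instances. Let a response be $(r,\epsilon)\in\mathbb R\times\{\pm1\}$, with reward $r$. Under $\pi_\theta$, draw $r\sim\mathcal N(\mu_\theta,\sigma_\theta^2)$. Then draw $\epsilon$ with probability proportional to
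$$\bigl(1+\epsilon b_x(r)/H(r)\bigr)e^{\theta\epsilon H(r)}.$$
For every $\theta$, the score is at most $C\kappa(1+r^2)$ in absolute value, and $\mathbb ER^4<500$. Both assumptions therefore hold for small $\kappa$.

At $\theta=0$, the score equals $b_x(r)+\epsilon H(r)-b_x(r)=\epsilon H(r)$. Averaged over prompts, $(r,\epsilon)$ has density
$$\frac14\int_{-1}^1\varphi_x(r)\Bigl(1+\frac{\epsilon b_x(r)}{H(r)}\Bigr)dx,$$
which is the same in both instances. The data laws are identical for every $P$, while the targets differ by $c_N\kappa/6$. Thus $\mathcal R(P,1)\ge c\log N$. $\square$
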